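# Recursive Optimization of Mean-Semideviation Models: Exact Rates for General Risk Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a mean-semideviation risk measure of order $p>1$, with an arbitrary risk regularizer $R$, can be minimized from samples of a strongly convex cost. Kalogerias and Powell proved a squared-$\mathcal L_2$ rate of $O(n^{-1/2})$ for their $\textit{MESSAGE}^p$ algorithm, assuming a smoothness condition and a positive floor on $R$. We find the optimal rate under these two assumptions, and the price of giving them up. In particular:

- Under the original assumptions, the unmodified algorithm with harmonic stepsizes attains $O(1/n)$ and converges pathwise.
- Without either assumption, for bounded Lipschitz costs and *every* regularizer, a new recursive method attains an explicit, dimension-free rate $\mathsf S_n+\mathsf L_n$. The first term depends on the dispersion of the optimal cost, and the second on a localized modulus of continuity of $(R^p)'$.
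- This rate is minimax optimal up to constants, jointly in $n$ and in the dispersion level. The lower bound allows arbitrary singularities of $R$ inside the range of the centered cost, provided that $R$ does not leave zero more flatly than a parabola.

**Keywords.** Risk-Averse Optimization, Mean-Semideviations, Stochastic Approximation, Compositional Optimization, Minimax Rates.

## 1 Introduction

A mean-semideviation adds to the expected cost the $\mathcal L_p$-norm of a nonlinear function $R$ of the centered cost. Kalogerias and Powell (2018) introduced this class so that the *risk regularizer* $R$ can be shaped to the application. The gradient of such an objective involves two unknown quantities, a location (the mean) and a scale (the norm). Their $\textit{MESSAGE}^p$ algorithm tracks both by moving averages, following the compositional methods of Wang, Fang and Liu (2017) and Yang, Wang and Fang (2019).

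For strongly convex problems and $p>1$, their Theorem 5 gives $\mathbb E\|x_n-x^*\|^2=O(n^{-(1-\epsilon)/2})$, with pathwise convergence if $\epsilon>0$. For $p=1$ they obtain $O(n^{-2/3})$. The analysis requires $(R^p)'$ to be Lipschitz in an averaged sense. For $p>1$ it also requires $R$ to be bounded away from zero, which excludes the standard choice $R(z)=z_+$. We make the following contributions:

1. We improve both rates to $O(1/n)$, for the same algorithm and under the same assumptions (Theorem 1).
2. We design a primal-dual method which needs neither the smoothness condition nor the floor, and bound its error for every regularizer and every $p>1$ (Theorem 2).
3. We prove a matching lower bound (Theorem 3). Theorems 2 and 3 together are our main result: a formula which converts the shape of the regularizer into the minimax rate, with no logarithmic gap.

### 1.1 Rates under the Original Assumptions

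The original analysis charges each step of the decision variable to the tracking error, and this forces separated time scales. We instead bound the tracking error by the distance of the iterate from its own past, which convexity controls in terms of past suboptimality.

***Relation to the Literature:*** Single-time-scale analyses are known for smooth problems (Chen, Sun and Yin, 2020). Shen and Chen (2022) obtain $O(1/n)$ for coupled recursions with smooth equilibrium maps, and Chandak (2025) does so for two recursions with Lipschitz contractive maps. Here the mean update need not be Lipschitz in the decision, so these results do not apply. Comparing an iterate with earlier iterates is an idea from last-iterate analysis (Shamir and Zhang, 2013).

### 1.2 Minimax Rates for General Regularizers

Without the two assumptions, $1/n$ is no longer attainable. Rare large costs obscure the scale, and singularities of $R^p$ magnify errors in the location. The effects interact, since a cost of small dispersion may be forced to have small variance and hence an easily estimated mean. Our formula accounts for this interaction.

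***Relation to the Literature:*** Zhang and Lan (2020) obtain $O(1/n)$ for strongly convex nested problems with smooth outer layers, and a tight $n^{-1/2}$ with nonsmooth ones. They need convex layers, which excludes the $p$-th root. The closest work is that of Jia, Lan and Zhang (2024), on $R(z)=z_+$ and convex costs. They reach objective accuracy $\epsilon$ with $\widetilde O(\max\{z^*,\epsilon\}^{2-2p}\epsilon^{-2})$ calls, where $z^*$ is proportional to the optimal dispersion. Applied to strongly convex costs, this yields at best $n^{-1/2}$.

We use their saddle-point lifting. Our scale update borrows its accumulated curvature from the online Newton step (Hazan, Agarwal and Kale, 2007), and we use doubling stages as in Hazan and Kale (2014). Rare-event lower bounds for $\mathcal L_p$-type risks appear in Duchi and Namkoong (2018). To our knowledge, the rate formula and Lemmata 4 and 5 behind it are new.

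### *Organization of the Paper*

Section 2 states the problem, and Section 3 defines and illustrates the rate formula. Sections 4 and 5 analyze the two algorithms. Section 6 concludes, and the longer proofs are in Section 7 (Appendix).

### *Notation & Definitions*

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\mathcal L_p$-norm, $\Pi$ for projection, and $\vee,\wedge$ for maximum and minimum. For $p>1$, let $q=p/(p-1)$. The symbol $\mathbb E_k$ denotes expectation given everything observed before iteration $k$. Except in the analysis of Section 4, the symbols $\lesssim,\asymp,O(\cdot)$ and $C$ involve constants depending only on $(R,p,c,\sigma)$.

## 2 Problem Setting & Preliminaries

A *risk regularizer* is a convex, nonnegative, nondecreasing, 1-Lipschitz function $R:\mathbb R\to\mathbb R$. Let $R'$ be its left derivative, and set $\psi=R^p$ and $\psi'=pR^{p-1}R'$. For $c\in(0,1]$, the functional
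$$\rho(X)=\mathbb EX+c\|R(X-\mathbb EX)\|_p$$
is convex, monotone and translation equivariant (Kalogerias and Powell, 2018, Section 3.2).

Given a closed convex set $\mathcal X\subseteq\mathbb R^N$ and a cost $F(x,w)$ convex in $x$, we consider
$$\underset{x\in\mathcal X}{\text{minimize}}\quad\phi(x)=\rho(F(x,W)).$$
An oracle call at $x$ draws a fresh copy of $W$ and returns $F(x,W)$ and a jointly measurable subgradient $\nabla F(x,W)$. Let $x^*$ be the minimizer, $\phi_*=\phi(x^*)$, and
$$S(x)=\mathbb EF(x,W),\qquad Z=F(x^*,W)-S(x^*),\qquad d_*=\|R(Z)\|_p .$$
We call $d_*$ the *optimal dispersion*. By Jensen's inequality, $d_*\ge R(0)$.

## 3 Complexity of Mean-Semideviation Models

### 3.1 Basic Concepts

Fix $p>1$, and define the localized modulus
$$\omega(h,u)=\sup_{z\le u}\,[\psi'(z)-\psi'(z-h)].$$

**Definition 1 (Scale and Location Terms).** For $\varepsilon\ge0$,
$$\mathsf S_n(\varepsilon)=\frac{1}{n\,(R(0)\vee\varepsilon\vee n^{-1/p})^{p-1}},\qquad
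\mathsf L_n(\varepsilon)=\sup_{0<u\le2}\frac{\sqrt{u/n}\;\omega(\sqrt{u/n},u)}{(R(u)\vee\varepsilon\vee n^{-1/p})^{p-1}}.$$

Here $u$ plays the role of the variance of the optimal cost. The modulus $\omega$ is nondecreasing in both arguments, subadditive in $h$, and at most $pR(u)^{p-1}$. Hence, for $m\le n$,
$$\mathsf S_n\le n^{-1/p},\qquad \mathsf L_n\le p\sqrt{2/n},\qquad \mathsf S_m\le\tfrac nm\mathsf S_n,\qquad \mathsf L_m\le\tfrac{2n}m\mathsf L_n.\tag{1}$$

The next notion is needed only for the lower bound.

**Definition 2 (Regular Regularizers).** We call $R$ *regular* if:

- **T1** For some $\bar u\in(0,1)$, $R(\bar u)>0$ and $\psi'$ is Lipschitz on $(-\infty,-\bar u]$ and on $[\bar u,2]$.
- **T2** If $R(0)=0$ and $z_0$ is the largest zero of $R$, then $R(z_0+t)\asymp t^k$ on $(0,2]$ for some $k\in[1,2]$.

Centered costs will be normalized to $[-1,1]$, so T1 places the singularities of $\psi$ within their reach. It does not restrict the type of those singularities.

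### 3.2 Examples

All of the following regularizers are regular. We take $\varepsilon\le1$.

| Regularizer | Order of $\mathsf S_n(\varepsilon)+\mathsf L_n(\varepsilon)$ |
|---|---|
| Entropic or Gaussian antiderivative | $n^{-1}$ |
| A multiple of $z_+^k$ on $(-\infty,2]$, $1\le k\le2$ | $n^{-1}(\varepsilon\vee n^{-1/p})^{1-p}+n^{-kp/2}$ |
| $z_+$ plus a fixed positive slack | $n^{-1/2}$ |
| Piecewise linear, $R(0)=0$, all corners in $(-1,1)$, one of them where $R>0$ | $n^{-1}(\varepsilon\vee n^{-1/p})^{1-p}+n^{-1/2}$ |

In the first row, $R(0)>0$ and $\psi'$ is Lipschitz on $(-\infty,2]$. In the second, if $kp\le2$, then $\omega(h,u)\lesssim h^{kp-1}$. The ratio defining $\mathsf L_n$ is then $O(u^{k(1-p/2)}n^{-kp/2})$, and this order is attained at $u=2$. If $kp>2$, then $\omega(h,u)\lesssim hu^{kp-2}$ and $\mathsf L_n\lesssim1/n$. In the last two rows $\psi'$ jumps, so $\mathsf L_n\asymp n^{-1/2}$.

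## 4 The $\textit{MESSAGE}^p$ Algorithm on a Single Time Scale

With independent fresh samples $W_n,W_n'$ and $\delta_n=F(x_n,W_n)-y_n$, the algorithm is
$$\begin{aligned}
y_{n+1}&=(1-\beta_n)y_n+\beta_nF(x_n,W'_n),\qquad z_{n+1}=(1-\gamma_n)z_n+\gamma_n\psi(\delta_n),\\
G_n&=\nabla F(x_n,W_n)+\tfrac cp z_n^{(1-p)/p}\psi'(\delta_n)\,[\nabla F(x_n,W_n)-\nabla F(x_n,W_n')],\\
x_{n+1}&=\Pi_{\mathcal X}(x_n-\alpha_nG_n).
\end{aligned}$$
In this section $p=1$ is allowed, with $z_n\equiv1$, and $R'$ may be any fixed subderivative.

### 4.1 Structural Assumptions

Let $I$ be the closed interval whose endpoints $m_l\le m_h$ are the infimum and supremum of the cost. We retain Assumption 5 of Kalogerias and Powell (2018).

**Assumption 1.** For some $P\ge2$ and $Q$ with $1/P+1/Q\le1$, uniformly over $x\in\mathcal X$:

- **C1** $\|\nabla F(x,W)\|$ is bounded in $\mathcal L_P$.
- **C2** $F(x,W)$ has bounded variance.
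- **C3** $y\mapsto\psi'(F(x,W)-y)$ is Lipschitz from $I$ into $\mathcal L_Q$.
- **C4** If $p>1$, then $I$ is bounded and $R(m_l-m_h)>0$.

We start from $y_0\in I$ and, if $p>1$, from $z_0=R(0)^p$. As in their Theorem 5, strong convexity enters only through the growth condition
$$\phi(x)-\phi_*\ge\sigma\|x-x^*\|^2,\qquad x\in\mathcal X.\tag{2}$$

### 4.2 Convergence Analysis

Set $M(x,y)=\mathbb E\psi(F(x,W)-y)$ and $M(x)=M(x,S(x))$. If $p=1$, set $M\equiv1$ instead.

**Lemma 1 (Bias and Noise).** Under Assumption 1, there is $L\ge1$ such that:

1. $S(\cdot)$ and $M(\cdot)$ are $L$-Lipschitz on $\mathcal X$, and each $M(x,\cdot)$ is $L$-Lipschitz on $I$.
2. $\mathbb E_n\|G_n\|^2\le L^2$, and the samples entering $y_{n+1}$ and $z_{n+1}$ have conditional variance at most $L^2$.
3. $\mathbb E_nG_n$ is within $L(|y_n-S(x_n)|+|z_n-M(x_n)|)$ of a subgradient at $x_n$ of the restriction of $\phi$ to $\mathcal X$.

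*Proof.* We have $y_n\in I$. If $p>1$, C4 keeps $z_n$ and $M$ in a compact subinterval of $(0,\infty)$, and it bounds $\psi'$ on $I-I$. Moreover, $|F(x,w)-F(x',w)|\le(\|\nabla F(x,w)\|+\|\nabla F(x',w)\|)\|x-x'\|$. With C1 and C2, this proves the first two claims.

Let $Z_x=F(x,W)-S(x)$ and $g=(R(Z_x)/\|R(Z_x)\|_p)^{p-1}R'(Z_x)$, read as $R'(Z_x)$ if $p=1$. Hölder's inequality and convexity of $R$ give $0\le\mathbb Eg\le1$ and
$$\|R(Z_{x'})\|_p\ge\|R(Z_x)\|_p+\mathbb E[g(Z_{x'}-Z_x)].$$
Since $1+cg-c\mathbb Eg\ge0$, it follows that
$$\phi(x')-\phi(x)\ge\mathbb E[(1+cg-c\mathbb Eg)\nabla F(x,W)]\cdot(x'-x).$$
This subgradient is the mean of $G_n$ at $(x_n,y_n,z_n)=(x,S(x),M(x))$. That mean is Lipschitz in $y_n$ by C1, C3 and Hölder's inequality, and in $z_n$ by C4. ∎

Put $H=6L^3$ and $\kappa_0=\min\{1/(8H),\ \sigma/(64H^2),\ 1/(2\sigma)\}$.

**Lemma 2 (Lyapunov Recursion).** Suppose that Assumption 1 and (2) hold, $\gamma_n=\beta_n\in(0,1]$, and $\alpha_n=\kappa\beta_n$ with $\kappa\le\kappa_0$. Then an adapted integrable process $J_n\ge\|x_n-x^*\|^2$ satisfies
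$$\mathbb E_nJ_{n+1}\le\Big(1-\frac{\sigma\alpha_n}2\Big)J_n-\frac{\alpha_n}2(\phi(x_n)-\phi_*)+2L^2\beta_n^2 .$$

*Proof.* See Section 7.1. ∎

**Theorem 1 (Rate | Original Assumptions | Harmonic Stepsizes).** Let $p\ge1$, suppose that Assumption 1 and (2) hold, and take
$$\alpha_n=\frac4{\sigma(n+n_0)},\qquad\beta_n=\gamma_n=\frac{n_0}{n+n_0},\qquad n_0\ge\frac4{\sigma\kappa_0}.$$
Let $\bar x_n$ be the average of $x_0,\dots,x_n$ in which $x_k$ has weight proportional to $k+n_0-1$. Then
$$\mathbb E\|x_n-x^*\|^2=O(1/n),\qquad\mathbb E\phi(\bar x_n)-\phi_*=O(1/n).$$
Moreover, $\|x_n-x^*\|^2=o(n^{-1}\log^{1+\delta}n)$ almost surely, for every $\delta>0$.

*Proof.* With $m=n+n_0$, Lemma 2 gives
$$m(m-1)\mathbb EJ_{n+1}+\tfrac2\sigma(m-1)\mathbb E[\phi(x_n)-\phi_*]\le(m-1)(m-2)\mathbb EJ_n+2L^2n_0^2 .$$
Summation and convexity prove the two bounds in expectation.

Next, $\widetilde J_n=mJ_n/\log^{1+\delta}m$ satisfies $\mathbb E_n\widetilde J_{n+1}\le(1-1/m)\widetilde J_n+O(1/(m\log^{1+\delta}m))$. The last term is summable. By the theorem of Robbins and Siegmund (1971), almost surely $\widetilde J_n$ converges and $\sum_n\widetilde J_n/m<\infty$. The limit is therefore zero. ∎

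The order $1/n$ is unimprovable already for constant $R$, where the problem contains the estimation of a mean.

## 5 The Primal-Dual $\textit{MESSAGE}^p$ Algorithm

### 5.1 Structural Assumptions

From now on $p>1$, and $R$ is an arbitrary regularizer.

**Assumption 2.** For every $w$, $F(\cdot,w)-\sigma\|\cdot\|^2$ is convex. For every $x\in\mathcal X$ and every $w$,
$$\|\nabla F(x,w)\|\le1,\qquad|F(x,w)-S(x)|\le1,\qquad|S(x)|\le1 .$$

Any bounded Lipschitz cost can be brought to this form by rescaling $x$, $F$ and $R$. The assumption forces $\operatorname{diam}\mathcal X\le1/\sigma$. Let $\mathcal C_\varepsilon$ be the class of such problems, in any dimension, with $d_*\ge\varepsilon$. The class $\mathcal C_0$ carries no restriction on the dispersion.

**Lemma 3 (Multiplier).** There is $\lambda^*\in[0,1]$ such that, for all $x\in\mathcal X$ and $y\in\mathbb R$,
$$y+\lambda^*(S(x)-y)+c\|R(F(x,W)-y)\|_p\ge\phi_*+\sigma\|x-x^*\|^2.\tag{3}$$

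*Proof.* The cost $\widetilde F=F-\sigma\|x-x^*\|^2$ is convex. Its risk has the same directional derivatives at $x^*$ as $\phi$, so it is minimized at $x^*$. The function $y+c\|R(\widetilde F-y)\|_p$ is jointly convex and nondecreasing in $y$. Hence its minimum subject to $\mathbb E\widetilde F\le y$ equals $\phi_*$. Slater's condition supplies a multiplier $\lambda^*\ge0$, and letting $y\to\infty$ shows that $\lambda^*\le1$. Finally, replace $y$ by $y-\sigma\|x-x^*\|^2$. ∎

### 5.2 The Algorithm

Following Jia, Lan and Zhang (2024), we remove the root through the identity $\|U\|_p=\inf_{s>0}\{\mathbb EU^p/(ps^{p-1})+s/q\}$. The algorithm has tuning constants $K\ge a\ge1$ and $m_0$. Define
$$B=1\vee R(3),\qquad\theta_m=B/m+\mathsf L_m(\varepsilon),\qquad r_m=\theta_m\vee(K/m)^{1/p}.$$
By (1), we may choose $m_0$ so that $r_m\le1$ for all $m\ge m_0$. Within a stage of length $m$, let $w_k=k/m$, and write $\langle X\rangle=\sum_{k\le m}w_kX_k/\sum_{k\le m}w_k$.

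**Algorithm 1 (One Stage).** *Input:* $x_1\in\mathcal X$, $\lambda_1\in[0,1]$ and $m$.

1. Average $m$ samples of $F(x_1,W)$, and project the average onto $[-1,1]$ to obtain $y_1$.
2. Using $m$ further samples, set $T=9+\sum_i(F(x_1,W'_i)-y_1)^2$ and $\eta=\min\{1/K,\ Km\theta_m/T\}$. Set $s_1=B$ and $A_0=0$.
3. For $k=1,\dots,m$, call the oracle at $x_k$ and compute
$$\delta_k=F(x_k,W_k)-y_k,\quad t_k=R(\delta_k)/s_k,\quad g_k=t_k^{p-1}R'(\delta_k),\quad\zeta_k=\lambda_k+cg_k,$$
$$\kappa_k=s_k^{p+1}(1+t_k^{2p}),\quad A_k=A_{k-1}+\frac{w_k\kappa_k}{K\sqrt{s_k}},\quad\Psi_k(s)=\frac{Ks^{1-p}}{p-1}-2A_k\sqrt s .$$
Then update
$$\begin{aligned}
x_{k+1}&=\Pi_{\mathcal X}\big(x_k-\tfrac{aw_k}m\zeta_k\nabla F(x_k,W_k)\big),\\
y_{k+1}&=\Pi_{[-1,1]}\big(y_k-\tfrac{aw_k}m(1-\zeta_k)\big),\\
\lambda_{k+1}&=\Pi_{[0,1]}(\lambda_k+\eta w_k\delta_k),\\
s_{k+1}&=\arg\min_{s\in[r_m,B]}\big\{w_k(1-t_k^p)s+\Psi_k(s)-\Psi_k'(s_k)s\big\}.
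\end{aligned}$$

*Output:* $x^+=\langle x\rangle$ and $\lambda^+=\Pi_{[0,1]}(1-c\langle g\rangle)$.

We run stages of lengths $m_0,2m_0,4m_0,\dots$, each started from the previous output. Let $\widehat x_n$ be the output of the last stage completed within $n$ oracle calls, or the initial point if there is none. A stage uses $3m$ calls and $O(N)$ memory. Beyond the projection, each iteration solves one scalar convex problem.

### 5.3 Convergence Analysis

Fix a problem in $\mathcal C_\varepsilon$ and a stage, condition on its input, and assume $K\ge2B^p$. Write $\theta=\theta_m$, $r=r_m$, and
$$\tau=d_*\vee r,\qquad\Sigma=\Sigma_m=\mathsf S_m(d_*)+\theta,\qquad V=\mathbb EZ^2,\qquad\nu=\nu_m=\frac V{2m\theta}.$$
If $\tau>d_*$, then either $\tau=\theta$ or $\tau=K\tau^{1-p}/m$. Together with the definitions, this gives
$$\theta\le\tau\le B,\qquad\tau^{1-p}/m\le\Sigma,\qquad\tau-d_*\le K\Sigma,\qquad\nu B\le1.\tag{4}$$

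Let $Z_k=F(x^*,W_k)-S(x^*)$, and put
$$U_k=R(\delta_k),\qquad U_k^*=R(Z_k),\qquad v_k=U_k^*/\tau,\qquad d_k=(\mathbb E_kU_k^p)^{1/p}.$$
Note that $\mathbb Ev_k^p\le1$. Denote the defect in Young's inequality by $Y(t,v)=t^p/q+v^p/p-t^{p-1}v$, and let $Y_k=Y(t_k,v_k)$. We track three nonnegative errors:
$$\begin{aligned}
D_k&=\|x_k-x^*\|^2+(y_k-S(x^*))^2,\\
\Gamma_k&=s_kY(1,d_k/s_k)=s_k(\mathbb E_kt_k^p/p+1/q)-d_k,\\
\Lambda_k&=\varrho_k+\tau Y_k,\qquad\text{where }\varrho_k=t_k^{p-1}[U_k^*-U_k-R'(\delta_k)(Z_k-\delta_k)]\ge0 .
\end{aligned}$$
Set $\mathcal D=\max_{k\le m+1}\mathbb ED_k$ and $\mathcal N=\mathbb E\langle\Gamma+\Lambda\rangle$. All these quantities are finite, and
$$(U_k-U_k^*)^2\le(\delta_k-Z_k)^2\le2D_k.\tag{5}$$

The scale update exceeds the target accuracy only by a small multiple of these errors.

**Lemma 4 (Scale Level: Regret).** On every path, $\langle t^p\rangle\lesssim1$. For every $j\le m$,
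$$\frac1m\mathbb E\sum_{k\le j}w_k(1-t_k^p)(s_k-\tau)\lesssim K\Sigma+\frac{\mathcal N+\mathcal D}K.$$

*Proof.* See Section 7.3. ∎

The shape of $R$ enters through the accuracy of the multiplier passed to the next stage.

**Lemma 5 (Multiplier Level: Restart Error).** $\ \nu\,\mathbb E(\lambda^+-\lambda^*)^2\lesssim\mathcal N+K\Sigma$.

*Proof.* See Section 7.4. ∎

**Lemma 6 (Stage Contraction).** There are $a$ and $K$, depending only on $(R,p,c,\sigma)$, such that
$$\mathbb E\big[\|x^+-x^*\|^2+\nu(\lambda^+-\lambda^*)^2\big]\le\tfrac1{16}\big[\|x_1-x^*\|^2+\nu(\lambda_1-\lambda^*)^2\big]+C\Sigma .$$

*Proof.* See Section 7.5. ∎

**Theorem 2 (Rate | Strongly Convex Cost | Arbitrary Regularizer).** Let $p>1$ and let $R$ be any risk regularizer. There are $a,K,m_0,C$, depending only on $(R,p,c,\sigma)$, such that for every $\varepsilon\ge0$, every problem in $\mathcal C_\varepsilon$ and every $n\ge1$,
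$$\mathbb E\|\widehat x_n-x^*\|^2\le C\,[\mathsf S_n(d_*)+\mathsf L_n(\varepsilon)].$$
Moreover, $\widehat x_n\to x^*$ almost surely.

*Proof.* Let $m_j=2^jm_0$, and let $\mathcal E_j$ be the expectation of the bracket on the right of Lemma 6 at the start of stage $j$. By (1), $\nu_{2m}\le2\nu_m$ and $\Sigma_m\le4\Sigma_{2m}$. Hence $\mathcal E_{j+1}\le\mathcal E_j/8+C\Sigma_{m_j}$. Since $\mathcal E_0\le1+\sigma^{-2}$ and $\Sigma_{m_0}\ge1/m_0$, induction gives $\mathcal E_{j+1}\lesssim\Sigma_{m_j}$.

The last completed stage has length between $n/12$ and $n$. The bound now follows from (1) and $1/n\lesssim\mathsf S_n(d_*)$. If no stage is complete, it follows from $\operatorname{diam}\mathcal X\le1/\sigma$. Finally, $\sum_j\mathcal E_j<\infty$ by (1), which gives almost sure convergence. ∎

The algorithm does not use $d_*$, and the tuning $\varepsilon=0$ is always valid. With that tuning, any problem with $d_*>0$ is solved at rate $O(n^{-1/2})$ or better, with no smoothness assumption. For $R(z)=z_+$ and $p\ge2$, a case excluded by C4, the rate is $O(d_*^{1-p}/n)$.

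### 5.4 The Choice of $R$: Minimax Optimality

Let $\mathfrak M_n(\varepsilon)$ be the infimum, over all methods making $n$ oracle calls, of $\sup_{\mathcal C_\varepsilon}\mathbb E\|\widehat x-x^*\|^2$.

**Theorem 3 (Minimax Rate).** Let $p>1$ and let $R$ be regular. There is $\varepsilon_0>0$ such that, uniformly over $n\ge1$ and $\varepsilon\in[0,\varepsilon_0]$,
$$\mathfrak M_n(\varepsilon)\asymp\mathsf S_n(\varepsilon)+\mathsf L_n(\varepsilon).$$
The lower bound holds in dimension one, even for estimators which know $F$ and observe $W_1,\dots,W_n$.

*Proof.* The upper bound is Theorem 2. For the lower bound, see Section 7.6. ∎

The table in Section 3.2 therefore lists minimax rates. Two consequences concern the design of regularizers.

First, a regular $R$ admits the rate $1/n$ on all of $\mathcal C_0$ if and only if $R(0)>0$ and $\psi'$ is Lipschitz on $(-\infty,2]$. Indeed, $R(0)=0$ gives $\mathsf S_n(0)=n^{-1/p}$, while $R(0)>0$ gives $\mathsf L_n(0)\asymp n^{-1/2}\omega(n^{-1/2},2)$.

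Second, Kalogerias and Powell suggest enforcing C4 by adding a positive slack to $z_+$. For fixed slack, this improves the minimax exponent if $p>2$. For $1<p<2$ it makes the exponent strictly worse, because it creates a jump in $\psi'$.

## 6 Conclusion

Under its original assumptions, $\textit{MESSAGE}^p$ attains the risk-neutral rate $1/n$. Without the smoothness condition and the floor, the optimal rate for bounded Lipschitz costs and regular regularizers is $\mathsf S_n+\mathsf L_n$, and a recursive method attains it.

Some limitations remain. Theorems 2 and 3 concern the distance to the solution rather than the objective gap. We do not claim that Theorem 2 is sharp for regularizers outside Definition 2. The tuning constants depend on the problem class and have not been optimized.

## 7 Appendix: Proofs

### 7.1 Proof of Lemma 2

Define probability measures on past iterates by $\mu_0=\delta_{x_0}$ and $\mu_{n+1}=(1-\beta_n)\mu_n+\beta_n\delta_{x_n}$. Put $\Delta_n=\phi(x_n)-\phi_*$ and
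$$Q_n=\int\|x_n-x\|^2d\mu_n(x),\qquad\bar\Delta_n=\int(\phi-\phi_*)\,d\mu_n,$$
$$\xi_n=y_n-\int S\,d\mu_n,\qquad\xi_n'=z_n-\int M\,d\mu_n,\qquad T_n=Q_n+\xi_n^2+\frac{\xi_n'^2}{8L^4}.$$
By Lemma 1,
$$|y_n-S(x_n)|\le|\xi_n|+L\sqrt{Q_n},\qquad|z_n-M(x_n)|\le|\xi_n'|+L\sqrt{Q_n}.$$
The bias of $G_n$ is therefore at most $H\sqrt{T_n}$. Dropping the index on the stepsizes, we have for every $x\in\mathcal X$
$$\mathbb E_n\|x_{n+1}-x\|^2\le\|x_n-x\|^2-2\alpha(\phi(x_n)-\phi(x))+2\alpha H\sqrt{T_n}\|x_n-x\|+L^2\beta^2.\tag{6}$$

The measure $\mu_{n+1}$ is known before iteration $n$, so we may integrate (6) against it. This gives
$$\mathbb E_nQ_{n+1}\le(1-\beta)Q_n+2\alpha\bar\Delta_n+2\alpha HT_n+L^2\beta^2 .$$
The two moving averages satisfy
$$\mathbb E_n\xi_{n+1}^2\le(1-\beta)\xi_n^2+L^2\beta^2,\qquad
\mathbb E_n\xi_{n+1}'^2\le(1-\beta)\xi_n'^2+2\beta L^4(Q_n+\xi_n^2)+L^2\beta^2,$$
where the second bound uses convexity of the square and $|M(x_n,y_n)-M(x_n)|\le L|y_n-S(x_n)|$. Since $2\alpha H\le\beta/4$, we obtain
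$$\mathbb E_nT_{n+1}\le(1-\beta/2)T_n+2\alpha\bar\Delta_n+3L^2\beta^2.$$
Also $\bar\Delta_{n+1}=(1-\beta)\bar\Delta_n+\beta\Delta_n$. Hence $\widetilde T_n=T_n+4\kappa\bar\Delta_n$ obeys
$$\mathbb E_n\widetilde T_{n+1}\le(1-\beta/2)\widetilde T_n+4\alpha\Delta_n+3L^2\beta^2 .$$

Let $J_n=\|x_n-x^*\|^2+\widetilde T_n/8$. Apply (6) at $x^*$, together with
$$2\alpha H\sqrt{T_n}\|x_n-x^*\|\le\tfrac{\sigma\alpha}2\|x_n-x^*\|^2+\tfrac\beta{32}T_n.$$
The result is
$$\mathbb E_nJ_{n+1}\le(1+\tfrac{\sigma\alpha}2)\|x_n-x^*\|^2-\tfrac32\alpha\Delta_n+(1-\tfrac\beta4)\widetilde T_n/8+2L^2\beta^2 .$$
Condition (2) and $\beta/4\ge\sigma\alpha/2$ finish the proof. ∎

### 7.2 Some Auxiliary Results

For $t,v\ge0$,
$$Y(t,v)\ge\frac{(t^{p/2}-v^{p/2})^2}{p\vee q}\asymp(t\vee v)^{p-2}(t-v)^2.\tag{7}$$
This is the refined Young inequality (Kittaneh and Manasrah, 2010). It follows because, for $\mu\le1/2$,
$$\mu X+(1-\mu)X'-\mu(\sqrt X-\sqrt{X'})^2=2\mu\sqrt{XX'}+(1-2\mu)X'\ge X^\mu X'^{\,1-\mu}.$$
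In particular $v^p\lesssim t^p+Y(t,v)$. Also $Y(t,v)\gtrsim(t\vee v)^p$ unless $t$ and $v$ are within a factor two of each other.

Next, let $X_j\in[0,k_0]$ be independent and $X=k_0+\sum_jX_j$. Then
$$\mathbb E[1/X]\le2/\mathbb EX.\tag{8}$$
Indeed, $X\le2(X-X_j)$ and independence give $\mathbb E[X_j/X]\ge\frac12\mathbb EX_j\,\mathbb E[1/X]$. Sum over $j$ and add $\mathbb E[k_0/X]$.

### 7.3 Proof of Lemma 4

In Steps 1 and 2 we drop the index $k$. Recall that $s,\tau,U,U^*\le B$. Define
$$b=\tau Y+(s-\tau)^2+(t^{p-1}+v^{p-1})(U-U^*)^2,$$
$$\kappa^*=\tau^{p+1}(1+v^{2p}),\qquad\chi=\mathbf 1\{\tau/4\le s\le4\tau\}.$$

**Step 1: pointwise estimates.** We claim that
$$\kappa(\sqrt s-\sqrt\tau)^2/s\lesssim b,\tag{9}$$
$$(1-\chi)\kappa\lesssim b,\qquad\chi\kappa\lesssim\kappa^*+b,\qquad\kappa^*\lesssim\chi\kappa+b.\tag{10}$$

The left side of (9) is at most $s^p(1+t^{2p})(s-\tau)^2/(s\vee\tau)$. The part without $t$ is $O((s-\tau)^2)$. For the other part, use $(s-\tau)t=(U-U^*)+\tau(v-t)$ and $s^pt^{2p-2}=sU^{p-1}t^{p-1}$. Up to a constant, that part is at most
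$$t^{p-1}(U-U^*)^2+\tau(s\wedge\tau)(t\vee v)^{p-1}(t-v)^2.$$
Since $(s\wedge\tau)(t\vee v)\le B$, (7) bounds the last term by $C\tau Y$. This proves (9).

For (10), write $\kappa=s^{p+1}+U^{p+1}t^{p-1}$ and $\kappa^*=\tau^{p+1}+(U^*)^{p+1}v^{p-1}$. The first summands are comparable if $\chi=1$, and both are $O((s-\tau)^2)$ otherwise. For the second summands there are three cases.

- If $U,U^*$ are not within a factor two, then $U\vee U^*\le2|U-U^*|$, and both summands are $O(b)$.
- If $U,U^*$ are within a factor two but $t,v$ are not, both summands are at most $CU^*(t\vee v)^{p-1}\le C\tau(t\vee v)^p\lesssim\tau Y$.
- If both pairs are within a factor two, then either both summands vanish, or they are comparable and $\chi=1$.

This proves (10).

**Step 2: the mean of $b$.** We claim that
$$\mathbb E_kb\lesssim\tau\mathbb E_kY+\Gamma+D+K\Sigma.\tag{11}$$
By (7), $\Gamma\gtrsim(s-d)^2/(s\vee d)\gtrsim(s-d)^2$. By (5), $(d-d_*)^2\le2D$. With (4), these bound $(s-\tau)^2$.

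Next, $\mathbb E_k[v^{p-1}(U-U^*)^2]\le2D$. If $d\le2s$, the same bound holds for $t$, up to a constant. If $d>2s$, then $\mathbb E_kt^p>2^p$ while $\mathbb Ev^p\le1$. In this case (7) and the triangle inequality in $\mathcal L_2$ give $\Gamma\gtrsim s\,\mathbb E_kt^p$ and $\mathbb E_kY\gtrsim\mathbb E_kt^p$. Hence
$$\mathbb E_k[t^{p-1}(U-U^*)^2]\le B\,\mathbb E_k[st^p+\tau t^{p-1}v]\lesssim(s+\tau)\mathbb E_kt^p\lesssim\Gamma+\tau\mathbb E_kY.$$

**Step 3: the mirror step.** We have $\Psi_k'(s)=-Ks^{-p}-A_ks^{-1/2}$. If $s_{k+1}>s_k$, optimality gives
$$K(s_k^{-p}-s_{k+1}^{-p})\le\Psi_k'(s_{k+1})-\Psi_k'(s_k)\le t_k^p\le B^ps_k^{-p}.$$
Thus $s_{k+1}\le2s_k$ always.

Let $\mathcal B_k$ be the Bregman divergence of $\Psi_k$. Since $\Psi_k''$ is decreasing, $\mathcal B_k(s_{k+1},s_k)\ge\frac12\Psi_k''(2s_k)(s_{k+1}-s_k)^2$. The three-point inequality therefore yields
$$w_k(1-t_k^p)(s_k-\tau)\le\mathcal B_k(\tau,s_k)-\mathcal B_k(\tau,s_{k+1})+C\Omega_k,\qquad\Omega_k=\frac{w_k^2\kappa_k}{K+A_ks_k^{p-1/2}}.$$
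Further, $\mathcal B_0(\tau,B)\le K\tau^{1-p}/(p-1)$, and by (9),
$$(\mathcal B_k-\mathcal B_{k-1})(\tau,s_k)=\frac{w_k\kappa_k(\sqrt{s_k}-\sqrt\tau)^2}{Ks_k}\lesssim\frac{w_kb_k}K.$$
By (10), also $(1-\chi_k)\Omega_k\lesssim w_kb_k/K$. Summation gives
$$\sum_{k\le j}w_k(1-t_k^p)(s_k-\tau)\lesssim K\tau^{1-p}+\frac1K\sum_{k\le m}w_kb_k+\sum_{k\le m}\chi_k\Omega_k.\tag{12}$$

**Step 4: the last sum in (12).** Define
$$P_k=K+\frac{\tau^{p-1}}K\sum_{i\le k}w_i\chi_i\kappa_i,\qquad P_k^*=K+\frac{\tau^{p-1}}K\sum_{i\le k}w_i\kappa_i^*,\qquad\Theta=\frac{\tau^{p-1}}{K^2}\sum_{i\le m}w_ib_i .$$
If $\chi_k=1$, then $K+A_ks_k^{p-1/2}\gtrsim P_k$. Hence $\chi_k\Omega_k\lesssim K\tau^{1-p}w_k\log(P_k/P_{k-1})$. Since $w_k=k/m$, summation by parts gives
$$\sum_{k\le m}\chi_k\Omega_k\lesssim\frac{K\tau^{1-p}}m\sum_{k=0}^{m-1}\log\frac{P_m}{P_k}.$$
By (10), $P_m\lesssim(1+\Theta)P_m^*$ and $P_k^*\lesssim(1+\Theta)P_k$. Therefore
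$$\log(P_m/P_k)\le C+2\Theta+\log(P_m^*/P_k^*).$$

The $\kappa_i^*$ are i.i.d., and the increments of $P^*$ are at most $2B^{2p}/K\le K$. By Jensen's inequality and (8),
$$\mathbb E\log(P_m^*/P_k^*)\le\log(2\,\mathbb EP_m^*/\mathbb EP_k^*).$$
The ratio of expectations is at most $(m/k)^2$ for $k\ge1$, and at most $1+m$ for $k=0$. The average of these logarithms over $k$ is bounded by an absolute constant. Thus
$$\mathbb E\sum_{k\le m}\chi_k\Omega_k\lesssim K\tau^{1-p}+\frac1K\mathbb E\sum_{k\le m}w_kb_k.$$
Insert this into (12), divide by $m$, and use (11) and (4). This proves the regret bound.

**Step 5: the pathwise bound.** If $s_{k+1}<B$, optimality gives $w_k(t_k^p-1)\le\Psi_k'(s_{k+1})-\Psi_k'(s_k)$. If $s_{k+1}=B$, the right side is nonnegative, and $t_k\le2$ because $s_k\ge B/2$. Moreover $\Psi_m'<0$, $\Psi_0'(B)\ge-K$, and
$$\Psi_{k-1}'(s_k)-\Psi_k'(s_k)=\frac{w_k\kappa_k}{Ks_k}\le\tfrac12w_k(1+t_k^p).$$
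Summing, we get $\sum_kw_kt_k^p\le2^pm+K+\frac12\sum_kw_k(1+t_k^p)$. Since $r\le1$ implies $K\le m$, it follows that $\langle t^p\rangle\lesssim1$. ∎

### 7.4 Proof of Lemma 5

We may assume $V>0$.

**Step 1: smoothness of $\psi$.** As $|Z|\le1$ and $\mathbb EZ=0$, we have $V\le2\mathbb EZ_+$. Therefore
$$R(V/2)\le\mathbb ER(Z_+)\le\mathbb ER(Z)+R(0)\le2d_*.$$
Given $z\le2$, let $u=z\vee(V/2)$ and $h=\sqrt{u/m}\ge\sqrt{\nu\theta}$. Since $\varepsilon\vee m^{-1/p}\le\tau$, Definition 1 gives $h\,\omega(h,u)\lesssim\theta(R(z)+\tau)^{p-1}$. By subadditivity, for all $e\ge0$,
$$\psi'(z)-\psi'(z-e)\le(1+e/h)\,\omega(h,u)\lesssim(R(z)+\tau)^{p-1}\big(\sqrt{\theta/\nu}+e/\nu\big).\tag{13}$$

We now argue as in Glaeser's inequality (Glaeser, 1963). Convexity and nonnegativity give $\psi'(z-e)\le\psi(z)/e$. Taking $e=\sqrt{\nu(R(z)+\tau)}$ in (13), and using $\theta\le\tau$, we find
$$\psi'(z)\lesssim\nu^{-1/2}(R(z)+\tau)^{p-1/2},\qquad z\le2.\tag{14}$$
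Thus $(\psi+\tau^p)^{1/(2p)}$ is $C\nu^{-1/2}$-Lipschitz on $(-\infty,2]$, and so
$$R(Z_k+e)\lesssim\tau(1+v_k)+e^2/\nu,\qquad0\le e\le1.\tag{15}$$

Let $g_k^*=\tau^{1-p}\psi'(Z_k)/p$ and $\bar g=\mathbb Eg_k^*$. By (14), $\bar g\lesssim\sqrt{\tau/\nu}$. By (13) and (15), for $|e|\le\sqrt{\nu\tau}$,
$$\frac{\tau^{1-p}}p[\psi(Z_k+e)-\psi(Z_k)]\le g_k^*e+C(1+v_k^p)(\theta+e^2/\nu).\tag{16}$$

**Step 2: $\bar g$ determines $\lambda^*$.** Let $g^\circ=(1-\lambda^*)/c$. Use (3) at $(x^*,S(x^*)-e)$, then Young's inequality and (16). For $|e|\le\sqrt{\nu\tau}$,
$$\begin{aligned}
g^\circ e&\le\|R(Z+e)\|_p-d_*\le\frac\tau q+\frac{\tau^{1-p}}p\mathbb E\psi(Z+e)-d_*\\
&\le\tau-d_*+\bar ge+C(\theta+e^2/\nu).
\end{aligned}$$
The choices $e=\pm\sqrt{\nu(\theta\vee(\tau-d_*))}$ and (4) give
$$\nu(g^\circ-\bar g)^2\lesssim K\Sigma.\tag{17}$$

**Step 3: a pointwise inequality.** We claim that, for $-\sqrt{\nu\tau}\le e\le1$,
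$$(g_k-g_k^*)e\lesssim\Lambda_k+(1+t_k^p)(\theta+e^2/\nu).\tag{18}$$
Convexity of $R$, followed by Young's inequality, gives
$$g_ke\le\varrho_k+t_k^{p-1}[R(Z_k+e)-U_k^*]\le\Lambda_k+\frac{\tau^{1-p}}p[\psi(Z_k+e)-\psi(Z_k)].$$
If $|e|\le\sqrt{\nu\tau}$, apply (16). Since $\theta+e^2/\nu\le2\tau$ and $v_k^p\lesssim t_k^p+Y_k$, (18) follows. If $e>\sqrt{\nu\tau}$, use the first inequality of the display and (15):
$$g_ke\lesssim\varrho_k+\tau(1+t_k^p+v_k^p)+t_k^{p-1}e^2/\nu\lesssim\Lambda_k+(1+t_k^p)e^2/\nu .$$
As $g_k^*\ge0$, this again gives (18).

**Step 4: averaging.** Put $X=\langle g\rangle-\bar g$. Average (18) and use the pathwise bound of Lemma 4. On every path, simultaneously for all $e\in[-\sqrt{\nu\tau},1]$,
$$Xe\le C(\langle\Lambda\rangle+\theta+e^2/\nu)+|e|\,|\langle g^*\rangle-\bar g| .$$
We have $-C\sqrt{\tau/\nu}\le X\le C$. Hence $e=c_1\nu X$ lies in the permitted range for a small constant $c_1$. Decreasing $c_1$ if necessary, we get
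$$\nu X^2\lesssim\langle\Lambda\rangle+\theta+\nu(\langle g^*\rangle-\bar g)^2 .$$
The $g_k^*$ are i.i.d., with $\mathbb E(g_k^*)^2\le\mathbb Ev_k^{2p-2}\le(B/\tau)^{p-1}$. The last term therefore has mean $O(\Sigma)$. Combine this with (17) and $|\lambda^+-\lambda^*|\le|\langle g\rangle-g^\circ|$. ∎

### 7.5 Proof of Lemma 6

The constants below do not depend on $a$ or $K$. Consider
$$\begin{aligned}
I_k={}&\big[\zeta_k\nabla F(x_k,W_k)\cdot(x_k-x^*)+(1-\zeta_k)(y_k-S(x^*))\big]\\
&+(\lambda^*-\lambda_k)\delta_k+\tfrac cq(1-t_k^p)(s_k-\tau).
\end{aligned}$$

**Lower bound.** Since $\zeta_k\ge0$, convexity of $F$ shows that the bracket is at least $y_k-S(x^*)+\zeta_k(\delta_k-Z_k)$. Direct expansion gives
$$g_k(\delta_k-Z_k)+\tfrac1q(1-t_k^p)(s_k-\tau)=s_k\Big(\frac{t_k^p}p+\frac1q\Big)-\tau\Big(\frac{v_k^p}p+\frac1q\Big)+\Lambda_k .$$
Using $\mathbb E_kZ_k=0$, $\mathbb Ev_k^p\le1$ and (3), we conclude that
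$$\mathbb E_kI_k\ge\sigma\|x_k-x^*\|^2+c(\Gamma_k+\mathbb E_k\Lambda_k)-(\tau-d_*).\tag{19}$$

**The $(x,y)$ terms.** Multiply the bracket by $w_k/m$ and sum over $k\le j$. By nonexpansiveness of projections, the sum is at most
$$\frac{D_1-D_{j+1}}{2a}+\frac{Ca}{m^2}\sum_{k\le m}w_k(1+t_k^{2p-2}).$$
If $t_k\le2(v_k\vee1)$, then $t_k^{2p-2}\lesssim1+\tau^{1-p}v_k^{p-1}$. Otherwise $t_k^{2p-2}\le(B/r)^{p-1}t_k^p\lesssim r^{-p}\tau Y_k$. Since $mr^p\ge K$, the second term has mean $O(a\Sigma+a\mathcal N/K)$.

**The $\lambda$ term.** In the same way,
$$\frac1m\sum_{k\le j}w_k(\lambda^*-\lambda_k)\delta_k\le\frac{(\lambda_1-\lambda^*)^2}{2\eta m}+\frac\eta{2m}\sum_{k\le m}\delta_k^2.\tag{20}$$
Let $V_1=\mathbb E[(F(x_1,W)-y_1)^2\mid y_1]$. By (5), $V_1\lesssim V+D_1$ and $\mathbb E_k\delta_k^2\lesssim V_1+D_1+D_k$. Also $\mathbb E[T\mid y_1]=9+mV_1$, so (8) gives $\mathbb E[\eta V_1]\le2K\theta$. Finally,
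$$\eta\le\frac1K,\qquad\frac1{\eta m}\le\frac Km+\frac T{Km^2\theta},\qquad m\theta\ge1.$$
The right side of (20) therefore has mean
$$O\Big(K\Sigma+\frac{\nu(\lambda_1-\lambda^*)^2+\mathcal D}K\Big).$$

**Combination.** Lemma 4 bounds the remaining term of $I_k$. Moreover $\mathbb ED_1\le2\|x_1-x^*\|^2+1/m$. Combine these estimates with (19), once for $j=m$ and once for the $j\in\{0,\dots,m\}$ which maximizes $\mathbb ED_{j+1}$. With $\mathcal G=\mathbb E\langle\|x-x^*\|^2\rangle$, we obtain
$$\frac{\mathcal D}a+\mathcal G+\mathcal N\le C\Big[\frac{\|x_1-x^*\|^2+\nu(\lambda_1-\lambda^*)^2}a+K\Sigma+\frac aK\Big(\frac{\mathcal D}a+\mathcal N\Big)\Big].$$
If $K\ge2Ca$, the last term is absorbed on the left. By convexity and Lemma 5, the left side of Lemma 6 is $O(\mathcal G+\mathcal N+K\Sigma)$. It remains to choose $a$ large, and then $K\ge\max\{a,2Ca,2B^p\}$. ∎

### 7.6 Proof of the Lower Bound in Theorem 3

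We may take $n$ large, because the minimax risk is nonincreasing in $n$. Put $\bar\varepsilon=\varepsilon\vee n^{-1/p}$, which is then as small as needed.

**Step 1: a two-point reduction.** Let $P_0,P_1$ be laws on finitely many points $w=(w_0,w_1)$ with $|w_1|\le1$. Call them *admissible* on an interval of length $\gamma$ if:

- their squared Hellinger distance $\sum_w(\sqrt{P_0(w)}-\sqrt{P_1(w)})^2$ is at most $1/(4n)$;
- under either law and for each $\xi$ in the interval, $X=w_0+w_1\xi$ satisfies $|\mathbb EX|\le\frac12$, $|X-\mathbb EX|\le1$ and $\|R(X-\mathbb EX)\|_p\ge\varepsilon$.

Let $f_i(\xi)=\rho(w_0+w_1\xi)$ under $P_i$. These functions are convex and 1-Lipschitz, and their derivatives are understood almost everywhere. We claim that
$$\inf f_0'-\sup f_1'\ge\Delta>0\quad\Longrightarrow\quad\mathfrak M_n(\varepsilon)\gtrsim\Delta(\Delta\wedge\gamma).\tag{21}$$

Let $\xi_0$ be the left endpoint of the interval. For a small constant $c_0$, set $\gamma'=c_0(\Delta\wedge\gamma)$ and $\ell^2=\gamma'\Delta/(2\sigma)$. On $\mathcal X=[0,\ell]$, take
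$$F(x,w)=\sigma x^2+w_0+w_1\xi_0+(w_1-\inf f_0')\,\gamma'x/\ell .$$
Since $\Delta\le2$, we have $(\gamma'/\ell)^2\le2\sigma c_0$ and $(2\sigma\ell)^2\le8\sigma c_0$. Both problems thus belong to $\mathcal C_\varepsilon$ if $c_0$ is small.

The objective is nondecreasing under $P_0$ and nonincreasing under $P_1$, so the minimizers are $0$ and $\ell$. The total variation distance between the $n$-fold product laws is at most $1/2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives a mean squared error of at least $\ell^2/16$ under one of the laws. This proves (21).

Suppose instead that $f_0'-f_1'$ has *average* at least $\Delta$ over the interval, and that $|f_i'|\le\Omega$. Cut the interval into $J=\lceil8\Omega/\Delta\rceil$ equal pieces. By monotonicity of $f_i'$, the quantities $\inf f_0'-\sup f_1'$ on the pieces sum to at least $J\Delta-4\Omega$. One of them is at least $\Delta/2$, and (21) gives
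$$\mathfrak M_n(\varepsilon)\gtrsim\Delta^2\,(1\wedge\gamma/\Omega).\tag{22}$$

**Step 2: the scale term when $R(0)>0$.** Take $\varepsilon_0\le R(0)$ and $\xi\in[0,\frac12]$. Let $w_0=0$, and let $w_1=1$ with probability $\sin^2\varphi$ and $w_1=-1$ otherwise. As $\varphi$ goes from $0$ to $\pi/2$, the increment $f(\frac12)-f(0)$ goes from $-\frac12$ to $\frac12$.

Divide this range into $\lceil\pi\sqrt n\rceil$ equal steps. Consecutive laws are admissible, and for some consecutive pair the increments differ by at least a constant times $n^{-1/2}$. By (22), $\mathfrak M_n\gtrsim1/n\asymp\mathsf S_n$.

**Step 3: the scale term when $R(0)=0$.** Define $\gamma$ by $R(z_0+\gamma)=4\bar\varepsilon$. By T2 and convexity, $\gamma^2\lesssim\bar\varepsilon$, and on $[z_0+\gamma,z_0+2\gamma]$ we have $R\asymp\bar\varepsilon$ and $R'\asymp\bar\varepsilon/\gamma$.

Let $\vartheta=\frac13(n\bar\varepsilon^p)^{-1/2}$ and $\pi_i=(1+i\vartheta)\bar\varepsilon^p$. Under $P_i$, put mass $\frac14$ on each of $\pm(z_0+\gamma,1)$, mass $\pi_i/2$ on each of $\pm(1,0)$, and the rest on $(0,0)$. The squared Hellinger distance is at most the $\chi^2$-divergence, which is at most $2\vartheta^2\bar\varepsilon^p\le1/(4n)$. The pair is admissible on $[0,\gamma]$, and
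$$f_i(\xi)=c\big[\tfrac14\psi(z_0+\gamma+\xi)+\tfrac12\pi_i\psi(1)\big]^{1/p}.$$
Differentiation gives $f_i'\asymp\bar\varepsilon/\gamma$ and $f_0'-f_1'\asymp\vartheta\bar\varepsilon/\gamma$. By (22),
$$\mathfrak M_n\gtrsim\vartheta^2\min\{\bar\varepsilon^2/\gamma^2,\ \bar\varepsilon\}\asymp\bar\varepsilon^{1-p}/n=\mathsf S_n .$$

**Step 4: the location term, reductions.** Let $\Theta(u)$ be the ratio in Definition 1, and put $h=\sqrt{u/n}$ and $\tau=R(u)\vee\bar\varepsilon$. Steps 2 and 3 give $\mathfrak M_n\gtrsim1/n$. We may restrict $u$ as follows.

- For $u>\bar u$, T1 and subadditivity give $\Theta(u)\lesssim\Theta(\bar u)+1/n$. So assume $u\le\bar u$.
- If $R(0)>0$, then $\Theta(u)\lesssim\Theta(\bar u)$. So assume $u=\bar u$.
- If $R(0)=0$, then $\omega(h,u)=\psi'(u)$ on the initial interval of $u$ where $u-z_0\le h$. There $\Theta(u)=phR'(u)(1\wedge R(u)/\bar\varepsilon)^{p-1}$ is nondecreasing. So assume $u-z_0\ge h$.

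In both remaining cases, $h\le u$ and $R(u+h)\lesssim\tau$. We may also assume $\Theta(u)\ge C_1/n$, for a large constant $C_1$ chosen last.

Let $\gamma=h/J_0$ for a large fixed integer $J_0$. By subadditivity, some $z\le u$ satisfies
$$\tau^{1-p}[\psi'(z)-\psi'(z-\gamma)]\gtrsim\Theta(u)/h\ge C_1h/u.\tag{23}$$
If $R(0)=0$, then $z>0$. Otherwise T1 forces $z\ge-\bar u$ once $C_1$ is large.

Since $0\le\psi'\le p\tau^{p-1}$ on $(-\infty,u]$, the pigeonhole principle provides $z'\in[u/4,u/2]$ with
$$\psi'(z')-\psi'(z'-3\gamma)\lesssim\tau^{p-1}\gamma/u,\qquad\psi'(z')\lesssim\tau^{p-1}(1\wedge\tau/u).\tag{24}$$
The second bound also uses $\psi'(u/2)\le2\psi(u)/u$.

**Step 5: the location term, construction.** Put
$$\pi_+=\min\{\tfrac18,\ 2\tau^p/\psi(\bar u)\},\qquad\pi_-=\pi_++\frac{z+z'}{8\bar u}.$$
Then $u/32\le\pi_-\le3/8$. For the lower bound when $R(0)>0$, note that $\pi_+=\frac18$ in that case.

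Let $P_0$ put masses $\frac18,\frac18,\pi_+,\pi_-$ on $(z,1),(z',-1),(\bar u,0),(-\bar u,0)$, and the rest, at least $\frac14$, on $(0,0)$. Obtain $P_1$ by moving mass $2\gamma/\bar u$ from $(-\bar u,0)$ to $(0,0)$. The mean of $w_0+w_1\xi$ under $P_i$ is $\mu_i=2i\gamma$. The $\chi^2$-divergence is $O(\gamma^2/u)$, which is at most $1/(4n)$ for large $J_0$.

For $\xi\in[0,\gamma]$, write
$$f_i(\xi)=\mu_i+cE_i(\xi)^{1/p},\qquad E_i(\xi)=\tfrac18\psi(z+\xi-\mu_i)+M_i(\xi),$$
where $M_i$ collects the other four atoms. For large $n$, the atom $(\bar u,0)$ contributes at least $\min\{\psi(\bar u)/16,\tau^p\}$. Hence the pair is admissible for small $\varepsilon_0$, and $M_i\asymp E_i\asymp\tau^p$.

Let $M=M_0(0)$. Then $M_i(\xi)=M(1+O(\gamma/u))$. For the atom $(z',-1)$ this follows from (24), and for $(\bar u,0)$ from $\pi_+\lesssim\tau^p$. The last two atoms contribute nothing if $R(0)=0$. If $R(0)>0$, their contribution changes by $O(\gamma)$ and $\tau\asymp1$.

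Now
$$f_i'(\xi)=\frac c{8p}E_i(\xi)^{1/p-1}\big[\psi'(z+\xi-\mu_i)-\psi'(z'-\xi-\mu_i)\big].$$
The relative variation of $E_i(\xi)$ over $(i,\xi)$ is $O(\gamma/\tau+\gamma/u)$. By (24), the contribution of the second term is therefore constant in $(i,\xi)$, up to $O(\gamma/u)$. The contribution of the first term equals $c\,\Phi'(z+\xi-\mu_i)+O(\gamma/u)$, where $\Phi=(\psi/8+M)^{1/p}$ is convex and 1-Lipschitz. Consequently,
$$\inf f_0'-\sup f_1'\ge c\,[\Phi'(z)-\Phi'(z-\gamma)]-O(\gamma/u).$$

The map $t\mapsto(t^p/8+M)^{1/p}$ has zero derivative at $0$. On $(0,\tau]$, its second derivative is
$$\tfrac{p-1}8Mt^{p-2}(t^p/8+M)^{1/p-2}\gtrsim\tau^{1-p}t^{p-2}.$$
Subtracting $c_2\tau^{1-p}t^p$, for a small constant $c_2$, leaves it convex and nondecreasing. Composing with $R$ shows that $\Phi-c_2\tau^{1-p}\psi$ is convex on $(-\infty,u]$.

By (23), and for $C_1$ large, we conclude that $\inf f_0'-\sup f_1'\gtrsim\Theta(u)/h\ge\gamma$. Then (21) gives $\mathfrak M_n\gtrsim\gamma\Theta(u)/h\asymp\Theta(u)$. Taking the supremum over $u$ yields $\mathfrak M_n(\varepsilon)\gtrsim\mathsf L_n(\varepsilon)$. ∎

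## References

- S. Chandak (2025). $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.
- T. Chen, Y. Sun and W. Yin (2020). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847.
- J. Duchi and H. Namkoong (2018). Learning models with uniform performance via distributionally robust optimization. arXiv:1810.08750.
- G. Glaeser (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- E. Hazan and S. Kale (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR* 15.
- Z. Jia, G. Lan and Z. Zhang (2024). Nearly optimal $L_p$ risk minimization. arXiv:2407.15368.
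- D. S. Kalogerias and W. B. Powell (2018). Recursive optimization of convex risk measures: mean-semideviation models. arXiv:1804.00636.
- F. Kittaneh and Y. Manasrah (2010). Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* 361.
- H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.
- H. Shen and T. Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- M. Wang, E. X. Fang and H. Liu (2017). Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming* 161.
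- S. Yang, M. Wang and E. X. Fang (2019). Multilevel stochastic gradient methods for nested composition optimization. *SIAM J. Optim.* 29.
- Z. Zhang and G. Lan (2020). Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.
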